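# Gradient Descent Learns Near-Optimal Quasi-Monte Carlo Feature Maps for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proposal of Avron, Sindhwani, Yang and Mahoney to learn the $s$ frequencies of an equal-weight Fourier feature map by minimizing the box discrepancy. Fix a Gaussian kernel, the dimension and the box. We prove that gradient descent, started from random Fourier features and with each step scaled by the spectral density at the starting frequency, reaches error $s^{-(1/2+o(1))\log\log s}$ with probability tending to one. No equal-weight map has a better constant than $1/2$. Unscaled gradient descent attains at least the constant $1/4$ from a random start, and a positive constant from the Halton sequence. These results hold although, already in dimension one, the objective has local minima whose error does not decay. For every spectral density of bounded variation that satisfies a Poincaré inequality, we also show that gradient descent competes with the best equal-weight map for a four times larger box, up to polynomial losses in size and accuracy.

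## 1 Introduction

Kernel methods turn linear learning algorithms into nonlinear ones, at the cost of a Gram matrix whose size is quadratic in the number of examples. Rahimi and Recht (2007) avoid this cost for shift-invariant kernels. By Bochner's theorem, a normalized kernel $k(x-x')$ is the Fourier transform of a probability measure, which we assume has a density $p$. Replacing $p$ by a sequence $S=(w_1,\dots,w_s)$ in $\mathbb R^d$ gives

$$
k(u)=\int e^{-iu\cdot w}p(w)\,dw\;\approx\;k_S(u)=\frac1s\sum_{j=1}^s e^{-iu\cdot w_j}.
$$

The kernel $k_S$ has the $s$-dimensional feature map $x\mapsto s^{-1/2}(e^{-ix\cdot w_j})_{j\le s}$.

Independent samples from $p$ give the Monte Carlo (MC) error $s^{-1/2}$. Avron et al. (2016) asked how much is gained by choosing $S$ more carefully. They proposed Quasi-Monte Carlo (QMC) sequences and introduced the *box discrepancy*, which measures the root mean square of $k-k_S$ over a box. They then learned *adaptive* sequences by minimizing it with a first-order method. This reduced the discrepancy by orders of magnitude in some of their experiments. However, the objective is non-convex, and no rate was proved.

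Our aim is to determine how good the learned sequences are. For the Gaussian kernel in fixed dimension, the error bounds are as follows.

| Sequence | Error on a fixed box |
|---|---|
| MC | $O(s^{-1/2})$ |
| Halton (Huang et al., 2024) | $s^{-1}(\log s)^{O(1)}$ |
| Gradient descent from Halton | at most $s^{-c\log\log s}$ |
| Gradient descent from MC | at most $s^{-(1/4-o(1))\log\log s}$ |
| Density-scaled gradient descent from MC | at most $s^{-(1/2-o(1))\log\log s}$ |
| Every equal-weight sequence | at least $s^{-(1/2+o(1))\log\log s}$ |

We prove the last four rows. The bounds for random starts hold with probability tending to one. Thus error $\eta$ requires $\eta^{-(2+o(1))/\log\log(1/\eta)}$ equal-weight features, and local search finds a map of this size. It takes at most $\lceil\eta^{-2}\rceil$ iterations in exact arithmetic and does not use the training set.

Section 2 gives background and Section 3 describes the algorithm. Section 4 presents a deterministic convergence theorem. Section 5 applies it to the Gaussian kernel, and then to a class of kernels that includes all those with log-concave spectral density.

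## 2 Preliminaries

### 2.1 Notation

The Euclidean norm of a vector or tensor is $|\cdot|$, and $\nabla^jf$ is the tensor of $j$-th derivatives of $f$. Hilbertian norms of functions extend to tensors by summing the squares over the components. The signed integration error of $S$ is

$$
\operatorname{err}_S[f]=\frac1s\sum_{i=1}^s f(w_i)-\int f\,dp .
$$

An *MC sequence* consists of independent samples from $p$. A *Gaussian kernel* has $p=N(0,\Sigma)$ with $\Sigma$ positive definite. Its *Halton sequence* is $w_i=\Sigma^{1/2}\Phi^{-1}(t_i)$, where $t_1,\dots,t_s$ are the Halton points in $(0,1)^d$ and $\Phi^{-1}$ is the coordinatewise normal quantile function. Logarithms are natural, and

$$
\Theta_s=s^{\log\log s}.
$$

### 2.2 Related Work

Huang et al. (2024) proved that Halton features have error $1/s$, up to logarithms, for a class of kernels containing the Gaussian. This is the best published rate we know for equal-weight Fourier features. Rates of the same order are known in related settings for kernel thinning (Dwivedi and Mackey, 2024) and for global minimizers of kernel discrepancies (Xu et al., 2022). Rules with unequal weights, such as those of Dao et al. (2017), can converge faster than any equal-weight rule. Our lower bound does not apply to them.

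The box discrepancy is a maximum mean discrepancy (MMD). Arbel et al. (2019) showed that the squared MMD decays like $1/t$ along its gradient flow, *assuming* that a negative Sobolev distance to the target stays bounded. Chizat et al. (2026) proved local convergence of the flow of densities for Sobolev kernels on the torus. Chen et al. (2026) analyzed a noisy particle scheme and showed that stationary point sets integrate fixed functions faster than their MMD suggests. They ask why locally optimized point sets perform so well. Logarajah et al. (2026) study the landscape when the weights also vary. We know of no earlier superpolynomial guarantee for learning equal-weight features by gradient descent.

Our proof uses a regularized form of the distance of Arbel et al. and shows that it stays bounded. Keeping an iteration near its linearization is the idea behind lazy training (Chizat et al., 2019). The ridge leverage function in Appendix A.7 is that of Bach (2017). Our lower bound is a stable version of Bernstein's classical argument on equal-weight quadrature; see Peled (2011) for that theory.

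### 2.3 Box Discrepancy: an Overview

Let $\rho$ be a symmetric probability measure on $\mathbb R^d$, describing the differences of data points. **Throughout, $\rho$ is supported in the unit ball.** For bounded data this is a choice of units.

**Definition 1 (Discrepancy).** The discrepancy of $S$ is given by
$$
D(S)^2=\int|k(u)-k_S(u)|^2\,d\rho(u).
$$

In the *box case*, $\rho$ is uniform on $\Box b=\{u:|u_j|\le b_j\}$, with all $b_j>0$. By the average case theorem of Avron et al. (2016), $D(S)^2$ then equals their squared box discrepancy times $\pi^d/\prod_jb_j$.

Let $\mathcal H$ be the real Hilbert space of functions
$$
f(w)=\int g(u)e^{iu\cdot w}d\rho(u),\qquad g(-u)=\overline{g(u)},\qquad \|f\|=\|g\|_{L^2(\rho)}.
$$
Its reproducing kernel is $h(w-w')$, where $h(w)=\int\cos(u\cdot w)\,d\rho(u)$. In the box case, $\mathcal H$ is a Paley–Wiener space. Its elements are entire, translations are isometries, and

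$$
|\nabla^jf(w)|\le\|\nabla^jf\|\le\|f\|\qquad(j\ge0).\tag{1}
$$

Put $\mu=h*p$ and $U_S=\frac1s\sum_ih(\cdot-w_i)-\mu$. Then

$$
\langle f,U_S\rangle=\operatorname{err}_S[f],\qquad \|U_S\|=D(S)\le2,\qquad \nabla_{w_i}D(S)^2=\tfrac2s\nabla U_S(w_i).
$$

## 3 Adaptive Feature Maps: The Algorithm

We analyze gradient descent with a constant step for each frequency.

> **Algorithm 1** Learning Fourier features
>
> **Input:** Density $p$, measure $\rho$, sequence $S_0=(w_i^0)$, factors $a_i\in(0,1]$.
>
> 1. For $t=0,1,\dots$, write $U_t=U_{S_t}$ and set
> $$w_i^{t+1}=w_i^t-\tfrac13a_i\nabla U_t(w_i^t),\qquad i=1,\dots,s.$$
> 2. On stopping, return the equal-weight feature map of $S_t$.

*Plain* descent takes $a_i=1$. For a Gaussian kernel, *density-scaled* descent takes $a_i=p(w_i^0)/p(0)$. The factors affect only the step sizes. The objective is $D^2$ in both cases.

**Proposition 2 (Descent).** *Let $g_t^2=\frac1s\sum_ia_i|\nabla U_t(w_i^t)|^2$. Then $D(S_{t+1})^2\le D(S_t)^2-g_t^2/3$.*

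Every error bound below therefore persists at all later iterations.

## 4 Theoretical Analysis and Convergence Bounds

All proofs are given in the Appendix. We first show that local optimality alone cannot explain the success of the algorithm.

**Proposition 3 (Bad Local Minima).** *Consider a Gaussian kernel in the box case, with $d=1$. For every $s$, the discrepancy has a strict local minimizer $S$ with $D(S)^2\ge\frac12\int k^2d\rho$.*

The analysis must therefore use the starting sequence. For $0<\lambda\le1$ define

$$
|f|_0^2=\frac1s\sum_ia_if(w_i^0)^2,\qquad |f|_\lambda^2=|f|_0^2+\lambda\|f\|^2,\qquad \|f\|_+^2=|\nabla f|_0^2+\lambda\|f\|^2 .
$$

**Theorem 4 (Convergence from a Good Start).** *Suppose that for all $f\in\mathcal H$ and all $i$,*

$$
a_i^2f(w_i^0)^2\le M|f|_\lambda^2,\qquad |\nabla f|_\lambda\le B|f|_\lambda,\qquad |\operatorname{err}_{S_0}[f]|\le\kappa\|f\|_+.\tag{2}
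$$

*Put $\ell=1+\log(1/\lambda)$. If $300\,\kappa B\ell\sqrt M\le1$, then*

$$
D(S_t)^2\le\frac{18\kappa^2}{t}\qquad\text{for }1\le t\le1/\lambda .
$$

The first condition in (2) limits the influence of a single point. The second is a Bernstein inequality. The third says that, to first order, a small displacement can repair the initial error.

The smallness hypothesis involves $\lambda$ explicitly only through its logarithm. This matters because the relevant singular values of the Jacobian are superpolynomially small, while the points move by an inverse power of $s$. An operator norm bound on the change of the Jacobian would be too weak. The Bernstein inequality gives a *relative* bound, valid in all directions at once.

## 5 Learning Near-Optimal Sequences

**The Gaussian Kernel.** In the next four statements, $d$, $\Sigma$, $\rho$ and $\varepsilon\in(0,1)$ are fixed, and $s\to\infty$. Our main result is the following.

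**Theorem 5 (Rates for the Gaussian Kernel).** *Let $k$ be a Gaussian kernel.*

*(a) With probability tending to one, density-scaled descent from an MC sequence satisfies*
$$D(S_t)^2\le 1/t\qquad\text{for }1\le t\le\Theta_s^{1-\varepsilon}.$$

*(b) With probability tending to one, plain descent from an MC sequence satisfies*
$$D(S_t)^2\le\frac{(\log s)^{d+1}}{st}\qquad\text{for }1\le t\le\Theta_s^{(1-\varepsilon)/2}.$$

*(c) There is $c>0$ such that, for large $s$, plain descent from the Halton sequence satisfies $D(S_t)^2\le1/(st)$ for $1\le t\le\Theta_s^{c}$.*

Within its range, part (b) says that $s$ features trained for $t$ steps are as accurate as $st$ random features, up to logarithms. The range in part (a) is optimal, by the next result.

**Theorem 6 (Lower Bound).** *For a Gaussian kernel in the box case and large $s$, every sequence of $s$ points satisfies $D(S)\ge\Theta_s^{-(1+\varepsilon)/2}$.*

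At this level of accuracy, the average error on one box also controls the maximum error on larger sets.

**Proposition 7 (From Average to Uniform Error).** *Consider a Gaussian kernel in the box case and fix $A\ge1$. There is a constant $C$ such that the following holds for large $s$. If $n$ is even, $A^{-1}\le n/\log s\le A$ and $D(S)\le n^{-n/2}$, then*
$$|k(u)-k_S(u)|\le C^nn^{-n/2}\qquad\text{for all }u\in\mathbb C^d,\ |u|\le A.$$

**Corollary 8 (Optimality of Learned Sequences).** *Consider a Gaussian kernel in the box case and fix $A\ge1$. With probability tending to one, density-scaled descent from an MC sequence satisfies, for all $t\ge\Theta_s$,*

$$
\Theta_s^{-1/2-\varepsilon}\le\inf_SD(S)\le D(S_t)\le\sup_{|u|\le A}|k(u)-k_{S_t}(u)|\le\Theta_s^{-1/2+\varepsilon}.
$$

In particular, the upper bound holds for the error in every entry of the Gram matrix of every dataset of diameter at most $A$.

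**Other Kernels.** Suppose that $p$ satisfies, for some constants $C_P,\Gamma\ge1$,

$$
\operatorname{Var}_p(f)\le C_P\int|\nabla f|^2dp,\qquad \int|p(w+v)-p(w)|\,dw\le\Gamma|v|,\tag{3}
$$

for all $f\in\mathcal H$ and $v\in\mathbb R^d$. Every log-concave density qualifies. The Poincaré inequality is in Bobkov (1999), and the second inequality follows from exponential decay and unimodality on lines.

Under (3), the existence of one accurate equal-weight sequence forces gradient descent to succeed. The algorithm does not need to know that sequence.

**Theorem 9 (Comparison with the Best Sequence).** *Assume (3). Suppose that some sequence $S^*$ of $m$ points satisfies $|k(u)-k_{S^*}(u)|\le\eta$ whenever $u$ is a sum of four points of $\operatorname{supp}\rho$, where $0<\eta\le1/4$. Let $0<\beta<1$ and*

$$
s\ge C\beta^{-3}d^2C_P^2\,\Gamma^4m^{12}\log^8(1/\eta),
$$

*where $C$ is an absolute constant. Then, with probability at least $1-\beta$, plain descent from an MC sequence satisfies*

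$$
D(S_t)^2\le\frac{500\,C_Pm}{\beta st}\qquad\text{for }1\le t\le\eta^{-1/2}.
$$

*In particular, $D(S_t)\le\eta^{1/4}$ for all $t\ge\eta^{-1/2}$.*

In the box case the hypothesis concerns the box $\Box(4b)$. Fix $p$ and $b$, and suppose that the best uniform error on this box decays faster than every power of $m$. Take $m=\lfloor s^{1/13}\rfloor$, $\eta=s^{-4A}$ and $\beta=1/\log s$. It follows that, for every $A$, plain descent reaches discrepancy $s^{-A}$ with probability tending to one.

## 6 Conclusion and Future Work

For the Gaussian kernel in fixed dimension, minimizing the box discrepancy improves on the classical QMC rate by more than any power of $s$. With density-scaled steps, it attains the optimal exponent for equal weights.

We have not determined whether plain descent also attains the constant $1/2$. The Gaussian results are asymptotic, and we make no claim about the sizes used in practice. The analysis does not cover conjugate gradients, greedy selection, or the heavy-tailed spectral densities of the Laplacian and Matérn kernels.

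## A Technical Details

### A.1 Proof of Proposition 2

Let $v_i=w_i^{t+1}-w_i^t$, and let $\psi(x)=\frac12D(S_t+xv)^2$. Then $\psi'(0)=-g_t^2/3$. Write $U$ for $U_{S_t+xv}$, and $\dot U$ for its derivative in $x$. By (1) and $\|U\|\le2$,

$$
\psi''(x)=\|\dot U\|^2+\frac1s\sum_iv_i^T\nabla^2U(w_i^t+xv_i)v_i\le\frac3s\sum_i|v_i|^2\le\frac{g_t^2}3 .
$$

Hence $\psi(1)\le\psi(0)-g_t^2/6$. ∎

### A.2 Proof of Proposition 3

Here $h(x)=\sin(bx)/(bx)$. Define

$$
E_j(w_1,\dots,w_j)=\frac1s\sum_{i<l\le j}h(w_i-w_l)-\sum_{i\le j}\mu(w_i),\qquad Z_j=\frac1s\sum_{i\le j}e^{-ibw_i}-k(b).
$$

Then $D^2=\|\mu\|^2+1/s+2E_s/s$. Fix $X>0$. We show by induction that $E_j$ has a local minimizer with positive definite Hessian, all coordinates above $X$, and $Z_j\ne0$. The case $j=0$ holds because $k(b)\neq0$.

Let $w^*$ be such a minimizer of $E_j$. Choose a small closed ball around it on which it is the unique minimizer. Write $E_{j+1}(w,x)=E_j(w)+V(w,x)$. Integration by parts in $\mu(x)=\frac1{2b}\int_{-b}^bk(u)\cos(ux)\,du$ gives, uniformly on the ball,

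$$
V=\frac{\operatorname{Im}(Z_je^{ibx})}{bx}+O(x^{-2}),\qquad \partial_x^2V=-\frac{b\operatorname{Im}(Z_je^{ibx})}{x}+O(x^{-2}).
$$

All other second derivatives of $V$ are $O(1/x)$.

Put $Z=Z_j(w^*)$, and let $x_0\to\infty$ through the solutions of $Ze^{ibx_0}=-i|Z|$. Minimize $E_{j+1}$ over the product of the ball and $[x_0-1/b,x_0+1/b]$. Since $V\to0$, the minimizer has $w\to w^*$. Then $x_0V(w,x_0+y)\to-|Z|\cos(by)/b$ uniformly, so $x-x_0\to0$. The minimizer is therefore interior for large $x_0$.

Its Hessian is positive definite, because the Schur complement of the $w$-block is $(b|Z|+o(1))/x_0$. Also $Z_{j+1}\to Z+iZ/(s|Z|)\ne0$. This completes the induction.

Finally, $D^2\ge\|\mu\|^2-2\sup_{x>X}|\mu(x)|$ and $\|\mu\|^2=\int k^2d\rho$. Take $X$ large. ∎

### A.3 Proof of Theorem 4

Put $r=5\kappa\sqrt{M\ell}$ and $\delta=1/(50\sqrt\ell)$. The hypothesis gives $Br\le1/(60\sqrt\ell)$, so $e^{Br}-1\le\delta$. Call $S$ *close* if $|w_i-w_i^0|\le r$ for every $i$.

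**The Jacobian.** Define $J_S:\mathcal H\to\mathbb R^{sd}$ by $(J_Sf)_i=\sqrt{a_i/s}\,\nabla f(w_i)$, and write $J_t=J_{S_t}$. By (1) and (2),
$$|\nabla^{j+1}f|_\lambda\le B^j|\nabla f|_\lambda\le B^j\|f\|_+ .$$
Expand $\nabla f$ in its Taylor series at each $w_i^0$. The triangle inequality gives, for every close $S$,

$$
|(J_S-J_0)f|\le\delta\|f\|_+,\qquad a_i|\nabla f(w_i)|\le(1+\delta)\sqrt M\,\|f\|_+.\tag{4}
$$

**A potential function.** Let $G=J_0^*J_0+\lambda I$, so that $\|f\|_+^2=\langle f,Gf\rangle$. The dual norm is given by $\|U\|_-^2=\langle U,G^{-1}U\rangle$. Put $Q_t=\|U_t\|_-^2$ and $D_t=D(S_t)$. By (2), $Q_0\le\kappa^2$. Since $\|f\|_+\le\sqrt2\|f\|$, we also have $D_0^2\le2\kappa^2$. Proposition 2 then gives

$$
\sum_{t\ge0}g_t^2\le6\kappa^2,\qquad \|U_t\|_+\le2\kappa\quad\text{for all }t.\tag{5}
$$

Suppose that $S_0,\dots,S_T$ are close, where $T\le1/\lambda$. For $t<T$, let $\bar J_t$ be the average of $J_S$ over the segment from $S_t$ to $S_{t+1}$. It also satisfies the first bound in (4). The fundamental theorem of calculus gives

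$$
\langle f,U_{t+1}-U_t\rangle=-\tfrac13\langle\bar J_tf,J_tU_t\rangle .
$$

As $|J_tU_t|=g_t$, it follows that $\|U_{t+1}-U_t\|_-\le(1+\delta)g_t/3$.

Now take $f=G^{-1}U_t$. Then $\|f\|_+^2=Q_t$ and $\langle J_0f,J_0U_t\rangle=D_t^2-\lambda Q_t$. By (4), replacing $\bar J_t$ and $J_t$ by $J_0$ changes the inner product by at most $3\delta\sqrt{Q_t}\,\|U_t\|_+$. Expanding $Q_{t+1}$, we obtain

$$
Q_{t+1}\le Q_t-\tfrac23D_t^2+\tfrac23\lambda Q_t+2\delta\sqrt{Q_t}\,\|U_t\|_++\tfrac19(1+\delta)^2g_t^2.\tag{6}
$$

Define
$$
\bar Q=\max_{t\le T}Q_t,\qquad E=\sum_{t<T}D_t^2,\qquad \Lambda=\sum_{t<T}\|U_t\|_+,\qquad Y=2\kappa^2+2\delta\Lambda\sqrt{\bar Q}.
$$
Sum (6), using (5) and $\lambda T\le1$. For every $T'\le T$ we get
$$Q_{T'}+\tfrac23\sum_{t<T'}D_t^2\le Y+\tfrac23\bar Q .$$
Consequently $\bar Q\le3Y$ and $E\le\frac92Y$.

**The length of the path.** By Proposition 2 and summation by parts,
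$$\sum_{t<T}(t+1)g_t^2\le3\sum_{t<T}(t+1)(D_t^2-D_{t+1}^2)\le3E .$$
Cauchy–Schwarz gives $\sum_{t<T}g_t\le\sqrt{3E\ell}$ and $\sum_{t<T}\sqrt\lambda D_t\le\sqrt E$. By (4), we have $(1-\delta)\|U_t\|_+\le g_t+\sqrt\lambda D_t$. Hence

$$
\Lambda\le\frac{1+\sqrt3}{1-\delta}\sqrt{E\ell}\le6\sqrt{Y\ell}.
$$

Substituting into the definition of $Y$ gives
$$Y\le2\kappa^2+12\sqrt3\,\delta\sqrt\ell\,Y\le2\kappa^2+Y/2.$$
Thus $Y\le4\kappa^2$, and so $E\le18\kappa^2$ and $\Lambda\le12\kappa\sqrt\ell$.

By (4) and (5),
$$
|w_i^{T+1}-w_i^0|\le\tfrac13(1+\delta)\sqrt M\,(\Lambda+2\kappa)\le r .
$$
So $S_{T+1}$ is close. By induction, these estimates hold for every integer $T\le1/\lambda$. Monotonicity gives $TD_T^2\le E\le18\kappa^2$. ∎

### A.4 Proof of Theorem 5

Constants may depend on all fixed parameters, and $\lesssim$ hides constants and powers of $\log s$. Put $z=\Sigma^{-1/2}w$ and $a(w)=e^{-\theta|z|^2/2}$. Plain descent has $\theta=0$, and density-scaled descent has $\theta=1$. In both cases $a_i=a(w_i^0)$.

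Let $\mathcal P_n$ be the polynomials of total degree at most $n$, with the norm $\|P\|_a^2=\int P^2a\,dp$. We first reduce (2) to statements about polynomials.

**Lemma 10.** *Fix $\gamma,c>0$ and let $n=\lfloor\gamma\log s\rfloor$. Suppose that $\max_i|w_i^0|=O(\sqrt{\log s})$ and that, for all $P\in\mathcal P_n$ and all $i$,*

$$
\tfrac12\|P\|_a^2\le|P|_0^2\le2\|P\|_a^2,\qquad |\operatorname{err}_{S_0}[P]|\le\kappa_0\|P\|_a,\qquad a_i^2P(w_i^0)^2\le M_0\|P\|_a^2,\tag{7}
$$

*where $\kappa_0\ge1/s$, $M_0\ge1$ and $\kappa_0^2M_0\le s^{-c}$. Then, for large $s$, we have $D(S_t)^2\le C\kappa_0^2/t$ for $1\le t\le\Theta_s^\gamma s^{-C}$.*

*Proof.* Write $f\in\mathcal H$ as $P+R$, where $P$ is its Taylor polynomial of degree $n$ at the origin. By (1),
$$|R(w)|\le\frac{|w|^{n+1}}{(n+1)!}\|f\|,\qquad |\nabla R(w)|\le\frac{|w|^n}{n!}\|f\|.$$
So $|R(w_i^0)|$, $|\nabla R(w_i^0)|$ and $\int|R|\,dp$ are at most $C_1^nn^{-n/2}\|f\|$, for a constant $C_1$. Choose $\lambda=s^2C_1^{2n}n^{-n}$. These three quantities are then at most $\kappa_0\sqrt\lambda\|f\|$, and $\kappa_0\le1$. The first part of (7) now gives
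$$\|P\|_a\le2|f|_\lambda,\qquad \|\nabla P\|_a\le2\|f\|_+ .$$

The measure $a\,dp$ is a multiple of a Gaussian measure. Expansion in its Hermite polynomials gives
$$\min_{x\in\mathbb R}\|P-x\|_a\le C\|\nabla P\|_a,\qquad \|\nabla P\|_a\le C\sqrt n\,\|P\|_a .$$
Constants have zero integration error. Therefore (2) holds with $M=O(M_0)$, $B=O(\sqrt n)$ and $\kappa=O(\kappa_0)$.

Since $B\ell\lesssim1$, Theorem 4 applies for large $s$. Finally, $1/\lambda\ge\Theta_s^\gamma s^{-C}$. ∎

Let $\phi$ be the vector formed by an orthonormal basis of $\mathcal P_n$, and put $K_n=|\phi|^2$. Then $P(w)^2\le K_n(w)\|P\|_a^2$ and $\int aK_n\,dp=\dim\mathcal P_n=O(n^d)$.

For the orthonormal Hermite polynomials $H_\alpha$ of $N(0,I)$, Mehler's formula states that
$$\sum_\alpha q^{|\alpha|}H_\alpha(y)^2=(1-q^2)^{-d/2}e^{q|y|^2/(1+q)},\qquad 0<q<1.$$
Applying it at $\sqrt{1+\theta}\,z$ gives

$$
K_n(w)\le2^{d/2}(1-q^2)^{-d/2}q^{-n}\exp\Big(\frac{(1+\theta)q}{1+q}|z|^2\Big).\tag{8}
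$$

**Parts (a) and (b).** Fix $\gamma$ with $(1-\varepsilon)\frac{1+\theta}2<\gamma<\frac{1+\theta}2$, and let $n=\lfloor\gamma\log s\rfloor$. For a small constant $x>0$ we have
$$y:=(1+\theta)x<1,\qquad \xi:=y-\gamma\log\frac{1+x}{1-x}>0 .$$
With $q=(1-x)/(1+x)$, inequality (8) becomes

$$
K_n(w)\le Cs^{y-\xi}e^{(1+\theta-y)|z|^2/2}.\tag{9}
$$

Let $\Omega=\{|z|^2\le2\log s+d\log\log s\}$. Since $p(\Omega^c)=o(1/s)$, all samples lie in $\Omega$ with probability tending to one. On $\Omega$ we have $e^{|z|^2/2}\lesssim s$. For fixed $c>0$ we have $\int_{\Omega^c}e^{-c|z|^2/2}dz\lesssim s^{-c}$. Hence (9) yields

$$
\sup_\Omega aK_n\lesssim s^{1-\xi},\qquad \int_{\Omega^c}aK_n\,dp\lesssim s^{-\xi},\qquad \Big(\int_{\Omega^c}\sqrt{K_n}\,dp\Big)^2\lesssim s^{\theta-1-\xi}.\tag{10}
$$

We check the three parts of (7) in turn.

First let $W=\frac1s\sum_i(1_\Omega\,a\,\phi\phi^T)(w_i^0)$. By (10),
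$$
\mathbb E|W-\mathbb EW|^2\le\frac1s\int_\Omega(aK_n)^2dp\lesssim s^{-\xi},\qquad |\mathbb EW-I|\lesssim s^{-\xi}.
$$
So the first part of (7) holds with probability tending to one.

Next let $v=\frac1s\sum_i(1_\Omega\phi)(w_i^0)-\int\phi\,dp$. Separating variance and bias,
$$
\mathbb E|v|^2\le\frac1s\int_\Omega K_n\,dp+\Big(\int_{\Omega^c}\sqrt{K_n}\,dp\Big)^2 .
$$
For $\theta=0$ this is $O((\log s)^d/s)$. For $\theta=1$ it is $\lesssim s^{-\xi}$, by (9) and (10). By Markov's inequality, the second part of (7) holds with probability tending to one, with
$$
\kappa_0^2=(\log s)^{d+1/2}/s\quad(\theta=0),\qquad \kappa_0^2=s^{-\xi/2}\quad(\theta=1).
$$

For the third part, (10) permits $M_0\lesssim s^{1-\xi}$ when $\theta=0$. When $\theta=1$, take $q=1-1/n$ in (8). This gives $a^2K_n=O(n^{d/2})$ everywhere, so $M_0\lesssim1$.

In both cases $\kappa_0^2M_0\lesssim s^{-\xi/2}$, and Lemma 10 proves (a) and (b).

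**Part (c).** Now $\theta=0$. A Halton coordinate in base $\pi_j$ with index between $1$ and $s$ is at distance at least $1/(\pi_js)$ from both $0$ and $1$. For large $s$, all points therefore lie in the cube $\Omega=\{\max_j|z_j|\le2\sqrt{\log s}\}$, and $p(\Omega^c)=O(s^{-2})$.

Take $q=1/(40d)$, $\gamma=1/(20\log(40d))$ and $n=\lfloor\gamma\log s\rfloor$. Let $F\in\mathcal P_{2n}$ have $\|F\|_a=1$. Its derivatives of order at most $d$ have norm $\lesssim1$. By (8) with $2n$ in place of $n$, both $F$ and these derivatives are $\lesssim s^{1/10}$ in absolute value on $\Omega$.

Let $\tilde F$ be obtained from $F$ by clipping each coordinate of $z$ to the cube. Then $\tilde F=F$ at the points of $S_0$, and $\int|F-\tilde F|\,dp\lesssim1/s$ by Cauchy–Schwarz. The Hardy–Krause variation is unchanged by increasing changes of the separate coordinates, so that of $\tilde F\circ\Phi^{-1}$ is $\lesssim s^{1/10}$.

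The Koksma–Hlawka inequality bounds the integration error by this variation times the star discrepancy, which is $O((\log s)^d/s)$ for Halton points (Niederreiter, 1992). Thus, for large $s$,
$$|\operatorname{err}_{S_0}[F]|\le s^{-4/5}\|F\|_a\qquad(F\in\mathcal P_{2n}).$$

Gaussian hypercontractivity gives $\|P^2\|_a\le3^n\|P\|_a^2$ for $P\in\mathcal P_n$ (Janson, 1997, Chapter 5). Since $3^n\le s^{1/10}$, taking $F=P^2$ proves the first part of (7). The other parts hold with $\kappa_0=s^{-4/5}$ and $M_0=2s$, the latter because $P(w_i^0)^2\le s|P|_0^2$. Lemma 10 proves (c) with $c=\gamma/2$. ∎

### A.5 Proof of Proposition 7

Put $\Delta=k_S-k$ and $g(w)=\int\sin^n(u\cdot w/n)\,d\rho(u)\ge0$. The function $\sin^nx$ is a combination of $e^{ijx}$, $|j|\le n$, whose coefficients have absolute sum one. Since $\Delta(0)=0$, a change of variables gives

$$
|\operatorname{err}_S[g]|\le\max_{1\le|j|\le n}\int|\Delta(ju/n)|\,d\rho(u)\le n^{d/2}D(S).
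$$

Also $\int g\,dp\le n^{-n}\int|w|^ndp\le C^nn^{-n/2}$. As $s\le e^{An}$, every point satisfies $g(w_i)\le C^nn^{-n/2}$, with a larger $C$. On the other hand, Jensen's inequality gives

$$
g(w)^{2/n}\ge\int\sin^2(u\cdot w/n)\,d\rho(u)\ge c\min(1,|w|^2/n^2).
$$

Therefore $\max_i|w_i|=O(\sqrt n)$.

Let $P$ be the Taylor polynomial of $\Delta$ of degree $n$. On the complex ball $|u|\le A$, the remainder is bounded by the sum of the averages of $(A|w|)^{n+1}e^{A|w|}/(n+1)!$ over $S$ and over $p$. Both averages are at most $C^nn^{-n/2}$. In particular, $\|P\|_{L^2(\rho)}\le C^nn^{-n/2}$, after enlarging $C$.

Expand $P$ in the orthonormal Legendre polynomials of the box. There are $O(n^d)$ of degree at most $n$, and each is at most $e^{O(n)}$ on the complex ball. This bounds $P$, and hence $\Delta$, as claimed. ∎

### A.6 Proof of Theorem 6 and Corollary 8

Put $L=\log s$. Choose integers $m'$, $m$ and an even integer $n$ with

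$$
2m'=(1+\tfrac\varepsilon4)L+O(1),\qquad 2m=(1+\tfrac\varepsilon2)L+O(1),\qquad n=(1+\tfrac{3\varepsilon}4)L+O(1).
$$

Suppose that $D(S)<\Theta_s^{-(1+\varepsilon)/2}$. For large $s$ this is below $n^{-n/2}$, so Proposition 7 applies.

Let $x$ be the first coordinate of $w$, normalized to be standard normal under $p$. Cauchy's estimate gives, for $j\le2m$,

$$
|\operatorname{err}_S[x^j]|\le j!\,C^nn^{-n/2}\le\omega\,n^{j/2},\qquad \omega=C^nn^{m-n/2}.
$$

Here $\omega$ decays faster than every exponential in $n$. Thus every monic polynomial $P$ of degree $j\le2m$ with all roots in $[-2\sqrt n,2\sqrt n]$ satisfies

$$
|\operatorname{err}_S[P]|\le\omega(3\sqrt n)^j.\tag{11}
$$

Let $\mathrm{He}_j$ be the monic Hermite polynomials, so that $\int\mathrm{He}_j^2\,dp=j!$. The largest zero of $\mathrm{He}_m$ is $\zeta=(2+o(1))\sqrt m$ (Szegő, 1975, Section 6.32). Put $R=\mathrm{He}_m/(x-\zeta)$. By orthogonality,

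$$
\int(x-\zeta+1)R^2dp=\int R^2dp\ge(m-1)!\ge e^{-O(n)}n^m .
$$

By (11), the average of $(x-\zeta+1)R^2$ over $S$ is positive. Some point of $S$ therefore has $x>\zeta-1\ge2\sqrt{m'}$.

At this point, the recurrence $\mathrm{He}_{j+1}=x\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$ gives by induction

$$
\frac{\mathrm{He}_{j+1}(x)}{\mathrm{He}_j(x)}\ge\frac{x+\sqrt{x^2-4j}}2\ge\sqrt{m'}\Big(1+\sqrt{1-j/m'}\Big),\qquad 0\le j<m'.
$$

Since $\int_0^1\log(1+\sqrt y)\,dy=1/2$, multiplying these bounds gives $\mathrm{He}_{m'}(x)^2\ge(em')^{m'}$.

By (11), the average of $\mathrm{He}_{m'}^2$ over $S$ is at most $2\,m'!$. Each point has weight $1/s$, so

$$
s\ge\frac{(em')^{m'}}{2\,m'!}\ge\frac{e^{2m'}}{2e\sqrt{m'}}=s^{1+\varepsilon/4-o(1)}.
$$

This contradiction proves Theorem 6.

The first inequality of Corollary 8 follows from Theorem 6, and the middle two are immediate. For the last, apply Theorem 5(a) with $\varepsilon/2$, then Proposition 2, and then Proposition 7 with $n=(1-\varepsilon)\log s+O(1)$. ∎

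### A.7 Proof of Theorem 9

Put $\lambda=\sqrt\eta\le1/2$. Let $\mathcal C$ be the positive operator on $\mathcal H$ with $\langle f,\mathcal Cf\rangle=\int f^2dp$. It has trace one. Let $(\psi_j)$ be an orthonormal eigenbasis, with eigenvalues $\sigma_j$. Define

$$
[f]^2=\int f^2dp+\lambda\|f\|^2,\qquad \tau(w)=\sup_{f\ne0}\frac{f(w)^2}{[f]^2}=\sum_j\frac{\psi_j(w)^2}{\sigma_j+\lambda},
$$

and put $N=\int\tau\,dp=\sum_j\sigma_j/(\sigma_j+\lambda)<\infty$.

**Moments of $\tau$.** Each $f\in\mathcal H$ is the Fourier transform of a measure on $\operatorname{supp}\rho$ of total variation at most $\|f\|$. Since $\sum_j\psi_j^2=h(0)=1$,

$$
\tau=\frac1\lambda\Big(1-\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\psi_j^2\Big).
$$

So $\tau$ is the transform of a measure of total variation at most $(1+N)/\lambda$, supported on sums of two points of $\operatorname{supp}\rho$. By symmetry of $\rho$, these are also sums of four points. The hypothesis on $S^*$ therefore bounds its integration errors on $f^2$, $\tau$ and $\tau^2$ by $\eta\|f\|^2$, $\lambda(1+N)$ and $(1+N)^2$, respectively.

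At a point $w$ of $S^*$, equality of the weights gives
$$f(w)^2\le m\Big(\int f^2dp+\eta\|f\|^2\Big)\le m[f]^2 .$$
Hence $\tau\le m$ on $S^*$, and $N\le m+\lambda(1+N)$. We conclude that

$$
N\le3m,\qquad \int\tau^2dp\le m^2+(1+N)^2\le17m^2.\tag{12}
$$

**A Bernstein inequality.** Let $f_v=f(\cdot+v)$. By (12), $\int f_v^4\,dp\le17m^2[f_v]^4$. Cauchy–Schwarz and (3) give

$$
[f_v]^2-[f]^2\le\int f(w)^2\big(p(w-v)-p(w)\big)_+dw\le m\sqrt{17\Gamma|v|}\,[f_v]^2 .
$$

Thus $[f_v]\le\sqrt2[f]$ whenever $|v|\le r_0:=1/(68\Gamma m^2)$.

Fix a unit vector $v$. By (1), all derivatives of $x\mapsto f_{xv}$ have $[\cdot]$-norm at most $\sqrt{2/\lambda}\,[f]$. Let $j=\lceil\ell\rceil$, so that $(j+1)!\ge\lambda^{-1/2}$. The Taylor polynomial of degree $j$ of this map then has norm at most $2\sqrt2[f]$ on $[-r_0,r_0]$.

Bernstein's inequality states that $|P'(0)|\le(j/r_0)\max_{[-r_0,r_0]}|P|$ for polynomials of degree at most $j$. It extends to vector-valued polynomials by duality. Applying it in the $d$ coordinate directions gives

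$$
[\nabla f]\le O(\sqrt d\,\Gamma m^2\ell)\,[f].\tag{13}
$$

**The random start.** By Markov's inequality, each of the following three events has probability at least $1-\beta/3$.

1. We have $\max_i\tau(w_i^0)^2\le51m^2s/\beta$. This follows from (12).

2. We have $\frac12[f]^2\le|f|_\lambda^2\le\frac32[f]^2$ for all $f$. Indeed, let $\hat{\mathcal C}$ be the empirical version of $\mathcal C$. The expected squared Hilbert–Schmidt norm of $(\mathcal C+\lambda)^{-1/2}(\hat{\mathcal C}-\mathcal C)(\mathcal C+\lambda)^{-1/2}$ is at most $17m^2/s\le\beta/12$.

3. We have $\operatorname{err}_{S_0}[f]^2\le\frac{9m}{\beta s}\big(\operatorname{Var}_p(f)+\lambda\|f\|^2\big)$ for all $f$. Indeed, let $\mathcal C_0\preceq\mathcal C$ represent the variance. Then
$$\mathbb E\langle U_0,(\mathcal C_0+\lambda)^{-1}U_0\rangle=s^{-1}\operatorname{tr}\,\mathcal C_0(\mathcal C_0+\lambda)^{-1}\le N/s.$$

On the second event, $\int|\nabla f|^2dp\le2|\nabla f|_\lambda^2\le2\|f\|_+^2$. Combining the three events with (3) and (13), we obtain (2) with

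$$
\kappa^2=\frac{27C_Pm}{\beta s},\qquad M=O\big(m\sqrt{s/\beta}\big),\qquad B=O(\sqrt d\,\Gamma m^2\ell).
$$

Therefore $\kappa^2B^2\ell^2M=O(\beta^{-3/2}dC_P\Gamma^2m^6\ell^4s^{-1/2})$. This is at most $300^{-2}$ when the absolute constant in the hypothesis is large enough. Theorem 4 gives the stated bound. Taking $t=\lfloor1/\lambda\rfloor$ and using Proposition 2 gives the last assertion. ∎
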